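# Error Decomposition under Heterogeneous Label Shift: Correction and Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-modal transfer must often cope with different feature spaces and different class proportions at once. Xu, Tang and Hou (2025) call this setting Heterogeneous Label Shift (HLS) and base their method on an error decomposition theorem. We show that the theorem is false as printed, already for three classes and one hypothesis, so its literal statement cannot be proved. We then prove a corrected four-term bound under the same assumptions and show by examples that none of the corrections can be omitted. The proof consists of a two-line replacement lemma and one induction over the sample. It needs no ghost sample and does not invoke McDiarmid's inequality or a contraction theorem.

## 1. Introduction

A classifier trained on one modality is often needed for another. For instance, labels may be available for Spanish articles while predictions are wanted for English ones, whose vocabulary and topic frequencies both differ. A natural approach maps the two domains into a common space and reweights the source classes.

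The main theorem of Xu et al. (2025, Theorem 4.3) is meant to justify this approach. For an $M$-bounded, $L$-Lipschitz loss and $n$ source examples, it asserts that with probability at least $1-\delta$, every hypothesis $h$ satisfies

$$
|R_t(h\circ T_t)-\hat R_s(\hat w,h\circ T_s)|\le \Delta_{\rm CE}(h)+\|\hat w-w\|_2+2L\,\mathfrak R_n(\mathcal H\circ T_s)+M\sqrt{\frac{\log(1/\delta)}{2n}}.\tag{1}
$$

The notation is recalled in Section 3. The published argument meets three obstacles.

1. Their Eq. (16) treats a general loss as the 0–1 loss. It also counts each target class probability once, although it occurs $k-1$ times in a $k$-class problem.
2. Their Eq. (17) assumes that the loss is at most 1.
3. Their Eqs. (18)–(23) drop the importance weights and treat $\hat w$ as independent of the sample. They also apply the scalar contraction constant to vector scores and infer a two-sided bound from a one-sided one.

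These problems affect the statement itself. Our contributions are as follows.

- We refute (1), both for exact weights and for the estimator of Xu et al.
- We give a short, self-contained proof of a corrected theorem. It covers every bounded Lipschitz loss, any number of classes and arbitrary data-dependent weight estimates.
- We show that the coefficients of the alignment, weight and complexity terms are optimal, and that both changes to the confidence term are needed.

## 2. Related Works

**Label shift.** Azizzadenesheli et al. (2019) give the closest finite-sample result. We follow them in using the true weights in the empirical process and charging the weight error separately. The conditional error gap is due to Tachet des Combes et al. (2020), whose population bound for the 0–1 loss contains $2(k-1)\Delta_{\rm CE}$. Luo and Ren (2024) treat general bounded losses through class-conditional total variation. Our alignment term uses the same conditioning on the label as these works.

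**Rademacher bounds.** The shortest earlier route we know to the sampling terms has three stages: bounded differences (McDiarmid, 1989), symmetrization with a ghost sample (see Bartlett & Mendelson, 2002), and vector contraction (Maurer, 2016). The first and third stages each require an induction over the sample. Together the three imply Lemma 4.4 below, so our contribution to that lemma is its proof.

The proof borrows two ideas. Comparing two hypotheses at one sample point comes from the contraction proofs of Meir and Zhang (2003) and Maurer (2016), and Maurer combines it with Khintchine's inequality as we do. Potentials that mix an observed past with a Rademacher future come from random playout in online learning (Cesa-Bianchi & Shamir, 2011; Rakhlin et al., 2012). Splitting an offset into halves is also familiar in that literature, and Rakhlin and Sridharan (2015) use its methods to obtain tail bounds.

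## 3. Problem Setting and Concepts

### 3.1. Problem Setting

Let $\mathcal Y=\{1,\dots,k\}$. The source pair $(X_s,Y_s)$ and the target pair $(X_t,Y_t)$ have laws $\mathcal P_s$ and $\mathcal P_t$, with features in possibly different spaces. Their class probabilities are $p_y>0$ and $q_y$. The learner receives an i.i.d. source sample $\mathcal S=\{(x_i,y_i)\}_{i=1}^n$, together with unlabeled target and parallel instances. The unlabeled data affect our bound only through the learner's choices.

### 3.2. Concepts

● *Feature Transformations.* The maps $T_s$ and $T_t$ send the two feature spaces into a latent space $\mathcal X$. *Heterogeneous Feature Alignment* (HFA) means that $T_s(X_s)$ and $T_t(X_t)$ have the same law given each label. As in (1), $T_s$ is fixed.

● *Importance Weights.* Put $w(y)=q_y/p_y$ and $W=\max_y w(y)$. An estimate of $w$ is denoted by $\hat w\in\mathbb R^k$.

● *Hypothesis Space and Risks.* Let $\mathcal H$ be a nonempty class of maps $h:\mathcal X\to\mathbb R^k$, and let $e_y$ be the one-hot vector of $y$. The loss $\ell$ takes values in $[0,M]$ and is $L$-Lipschitz in its first argument for the Euclidean norm. Define

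$$
R_t(h\circ T_t)=\mathbb E\,\ell(h(T_tX_t),e_{Y_t}),\qquad
\hat R_s(\hat w,h\circ T_s)=\frac1n\sum_{i=1}^n\hat w(y_i)\,\ell(h(T_sx_i),e_{y_i}).
$$

● *Complexity.* Xu et al. do not define the Rademacher complexity of a vector-valued class. We use the standard definition, as in Maurer (2016):

$$
\mathfrak R_n(\mathcal H\circ T_s)=\mathbb E_{\mathcal S}\,\mathbb E_\sigma\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\langle\sigma_i,h(T_sx_i)\rangle ,
$$

where the $\sigma_i$ are independent and uniform on $\{-1,1\}^k$. As usual, suprema are assumed measurable.

**Definition 3.1** (Conditional Gaps). Let $\hat Y$ be the index of the largest score of $h$, with ties broken by a fixed rule. For $d\in\{s,t\}$, put $r_d(h,y)=\mathbb E[\ell(h(T_dX_d),e_y)\mid Y_d=y]$. The conditional error gap and the conditional loss gap are

$$
\Delta_{\rm CE}(h)=\max_{j\ne y}\big|\mathcal P_t(\hat Y=j\mid Y=y)-\mathcal P_s(\hat Y=j\mid Y=y)\big|,
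$$

$$
\Delta_\ell(h)=\sum_y q_y\,|r_t(h,y)-r_s(h,y)|.
$$

Labels $y$ with $q_y=0$ are omitted from both. The loss of $h$ is *label-based* if it is a function of $(\hat Y,Y)$ alone. This holds for every loss when $h$ has one-hot outputs.

## 4. Theoretical Analysis of HLS

We first state the results and the two lemmas behind them. Appendix A contains the proofs, and Appendix B contains the counterexamples.

### 4.1. Error Decomposition Theorem

**Proposition 4.1** (Failure of the Printed Bound). *For every $k\ge3$ there is an HLS problem with one hypothesis and a symmetric, 1-bounded, Lipschitz loss with the following properties for each $\delta\in(0,1)$. If $\hat w=w$, then (1) fails with probability one for all large $n$. If $\hat w$ is the estimator of Xu et al., then (1) fails with probability tending to one as both sample sizes grow.*

**Theorem 4.2** (Corrected Error Decomposition). *Let $\delta\in(0,1)$. With probability at least $1-\delta$ over $\mathcal S$, simultaneously for all $h\in\mathcal H$, all $T_t$ and all $\hat w\in\mathbb R^k$,*

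$$
|R_t(h\circ T_t)-\hat R_s(\hat w,h\circ T_s)|\le \Delta_\ell(h)+M\|\hat w-w\|_\infty+2\sqrt2\,WL\,\mathfrak R_n(\mathcal H\circ T_s)+WM\sqrt{\frac{\log(2/\delta)}{2n}}.\tag{2}
$$

*Either one-sided bound holds with $\log(1/\delta)$ in place of $\log(2/\delta)$. Under HFA, $\Delta_\ell(h)=0$. If the loss of $h$ is label-based, then*

$$
\Delta_\ell(h)\le (k-1)M\,\Delta_{\rm CE}(h).\tag{3}
$$

The bound keeps the three sources of error identified by Xu et al.: 1) conditional misalignment, 2) weight estimation and 3) sampling. It also holds with their norm $\|\hat w-w\|_2$, which is at least $\|\hat w-w\|_\infty$. Since it is uniform in $h$, $T_t$ and $\hat w$, all three may be learned from the same data. To learn $T_s$ from a class $\mathcal F_s$ as well, index the proof by pairs $(h,T_s)$. The complexity then becomes $\mathfrak R_n(\mathcal H\circ\mathcal F_s)$.

### 4.2. One-Point Replacement

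Let $Z$ be a random element. For each $h\in\mathcal H$, let $f_h$ take values in $[0,B]$ and $v_h$ take values in $\mathbb R^m$, with

$$
|f_h(z)-f_g(z)|\le\|v_h(z)-v_g(z)\|_2\qquad\text{for all }h,g,z.\tag{4}
$$

Write $\bar f_h=\mathbb Ef_h(Z)$. Let $\sigma$ be uniform on $\{-1,1\}^m$ and independent of $Z$. Put $c=2$ if $m=1$, and $c=2\sqrt2$ otherwise.

**Lemma 4.3** (Replacement). *For every function $A:\mathcal H\to\mathbb R$,*

$$
\mathbb E_Z\sup_h\{A(h)+\bar f_h-f_h(Z)\}\le\mathbb E_Z\,\mathbb E_\sigma\sup_h\{A(h)+c\langle\sigma,v_h(Z)\rangle\}.
$$

The lemma passes directly from a centered loss to a signed score, so the Rademacher complexity of the loss class never appears. Applying it at each sample point produces a supermartingale that starts at the complexity term and ends at the uniform deviation.

**Lemma 4.4** (Uniform Deviation). *Let $(Z_i,\sigma_i)_{i\le n}$ be independent copies of $(Z,\sigma)$, and put $\rho=\mathbb E\,\mathbb E_\sigma\sup_h\frac1n\sum_i\langle\sigma_i,v_h(Z_i)\rangle$. With probability at least $1-\delta$,*

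$$
\sup_h\Big\{\bar f_h-\frac1n\sum_{i=1}^nf_h(Z_i)\Big\}\le c\rho+B\sqrt{\frac{\log(1/\delta)}{2n}}.
$$

### 4.3. Necessity of the Corrections

**Proposition 4.5.** *Each of the following changes, made alone, renders Theorem 4.2 false:*

1. *lowering the coefficient $(k-1)M$ in (3), or replacing $\Delta_\ell$ in (2) by any multiple of $\Delta_{\rm CE}$ for general losses;*
2. *lowering the coefficient $M$ of the weight error;*
3. *lowering the coefficient $2\sqrt2\,WL$, for any given $W>1$;*
4. *replacing $W$ in the last term by $CW^\alpha$ with constants $C$ and $\alpha<1$, or replacing $\log(2/\delta)$ by $\log(1/\delta)$.*

Item 4 concerns bounds valid for all $n$ and $\delta$. It does not exclude variance-sensitive improvements for large samples.

*Remark* 4.6. The proof recovers the printed right-hand side in a special case. Suppose that $k=2$, $M\le1$ and the loss is label-based. Suppose also that the *weighted* loss is $M$-bounded and $L$-Lipschitz in a scalar score, and that $\mathfrak R_n$ is computed for that score. Taking $m=1$, $B=M$ and $v_h$ equal to $L$ times the score in Appendix A.3 gives each one-sided version of (1) with exactly its printed constants.

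## 5. Conclusion

The HLS error decomposition fails as printed. It holds under the original assumptions once the conditional gap is matched to the loss and the coefficients are corrected. One replacement inequality and one induction suffice to prove it. The corrected bound still supports aligning class-conditional features and estimating class weights, and it shows the sampling cost of large weights.

## References

Azizzadenesheli, K., Liu, A., Yang, F., and Anandkumar, A. Regularized learning for domain adaptation under label shifts. *ICLR*, 2019.

Bartlett, P. L. and Mendelson, S. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 3, 2002.

Cesa-Bianchi, N. and Shamir, O. Efficient online learning via randomized rounding. *NeurIPS*, 2011.

Filmus, Y. Khintchine–Kahane using Fourier analysis. Manuscript.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

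Latała, R. and Oleszkiewicz, K. On the best constant in the Khinchin–Kahane inequality. *Studia Math.*, 109, 1994.

Luo, Y.-W. and Ren, C.-X. When invariant representation learning meets label shift: insufficiency and theoretical insights. arXiv:2406.16608, 2024.

Maurer, A. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016. arXiv:1605.00251.

McDiarmid, C. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

Meir, R. and Zhang, T. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 4, 2003.

Rakhlin, A., Shamir, O., and Sridharan, K. Relax and localize: from value to algorithms. arXiv:1204.0870, 2012.

Rakhlin, A. and Sridharan, K. On equivalence of martingale tail bounds and deterministic regret inequalities. arXiv:1510.03925, 2015.

Szarek, S. J. On the best constants in the Khinchin inequality. *Studia Math.*, 58, 1976.

Tachet des Combes, R., Zhao, H., Wang, Y.-X., and Gordon, G. Domain adaptation with conditional distribution matching and generalized label shift. *NeurIPS*, 2020.

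Xu, C., Tang, X., and Hou, C. Heterogeneous label shift: theory and algorithm. *ICML*, PMLR 267:69705–69724, 2025.

## A. Omitted Proofs

We use two classical inequalities, which also underlie the three-stage route of Section 2. Both are proved in A.4 for completeness.

**(K)** (Szarek, 1976). For $u\in\mathbb R^m$, we have $\|u\|_2\le\frac c2\,\mathbb E|\langle\sigma,u\rangle|$.

**(H)** (Hoeffding, 1963). If $V$ lies in an interval of length $B$, then $\mathbb Ee^{\lambda V}\le e^{\lambda\mathbb EV+\lambda^2B^2/8}$ for all real $\lambda$.

### A.1. Proof of Lemma 4.3

*Proof.* Let $G(z)=\mathbb E_\sigma\sup_h\{A(h)+c\langle\sigma,v_h(z)\rangle\}$. Keep only two hypotheses $h,g$ in the supremum, and use $\max(a,b)=\frac{a+b}2+\frac{|a-b|}2$ and $\mathbb E\sigma=0$. Together with (K) and (4), this gives

$$
G(z)\ge\frac{A(h)+A(g)}2+\frac c2\,\mathbb E_\sigma|\langle\sigma,v_h(z)-v_g(z)\rangle|\ge\frac{A(h)+A(g)}2+f_h(z)-f_g(z).
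$$

Take the supremum over $g$, then the expectation over $Z$, then the supremum over $h$:

$$
\mathbb EG(Z)\ge\sup_h\Big\{\frac{A(h)}2+\bar f_h\Big\}+\mathbb E\sup_g\Big\{\frac{A(g)}2-f_g(Z)\Big\}\ge\mathbb E\sup_h\{A(h)+\bar f_h-f_h(Z)\}.\qquad\square
$$

### A.2. Proof of Lemma 4.4

*Proof.* We may assume $B>0$ and $\rho<\infty$. For $0\le j\le n$, define a function of $Z_1,\dots,Z_j$ by

$$
V_j=\mathbb E_{>j}\sup_h\Big\{\sum_{i\le j}\big(\bar f_h-f_h(Z_i)\big)+c\sum_{i>j}\langle\sigma_i,v_h(Z_i)\rangle\Big\}.
$$

Here $\mathbb E_{>j}$ averages first over the signs and then over the points with index above $j$. The sign average is at least $-nB$, as one sees by keeping a single $h$, so these expectations are well defined. We have $V_0=nc\rho$, and $V_n/n$ is the supremum to be bounded.

Apply Lemma 4.3 at $Z_j$, with $A(h)$ the sum of the terms with $i\ne j$. Averaging over the later signs and points gives $\mathbb E_{Z_j}V_j\le V_{j-1}$.

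Changing $Z_j$ moves each expression in braces by at most $B$. Hence, inductively, $V_j$ is finite and lies in an interval of length $B$ once $Z_1,\dots,Z_{j-1}$ are fixed. For $\lambda>0$, (H) therefore gives

$$
\mathbb E_{Z_j}e^{\lambda V_j}\le e^{\lambda V_{j-1}+\lambda^2B^2/8}.
$$

Iterate, and apply Markov's inequality with $t>0$ and $\lambda=4t/B^2$:

$$
\Pr(V_n>V_0+nt)\le e^{-\lambda nt+n\lambda^2B^2/8}=e^{-2nt^2/B^2}.
$$

The choice $t=B\sqrt{\log(1/\delta)/(2n)}$ proves the lemma. $\square$

### A.3. Proof of Theorem 4.2

*Proof.* Take $Z=(X_s,Y_s)$, $B=WM$ and

$$
f_h(x,y)=w(y)\,\ell(h(T_sx),e_y),\qquad v_h(x,y)=WL\,h(T_sx).
$$

Then (4) holds and $\rho=WL\,\mathfrak R_n(\mathcal H\circ T_s)$.

**The sampling terms.** Apply Lemma 4.4 to the families $f_h$ and $B-f_h$, each with failure probability $\delta/2$. With probability at least $1-\delta$, the quantity $|\bar f_h-\hat R_s(w,h\circ T_s)|$ is at most the sum of the last two terms of (2), for every $h$. This event does not involve $T_t$ or $\hat w$. A one-sided bound needs only one application, with failure probability $\delta$.

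**The deterministic terms.** Since $p_yw(y)=q_y$, we have $\bar f_h=\sum_yq_y\,r_s(h,y)$. Comparing class by class, and then sample point by sample point, gives

$$
|R_t(h\circ T_t)-\bar f_h|\le\Delta_\ell(h),\qquad
|\hat R_s(w,h\circ T_s)-\hat R_s(\hat w,h\circ T_s)|\le M\|\hat w-w\|_\infty .
$$

The triangle inequality yields (2).

**The conditional gap.** Under HFA, $r_s=r_t$, so $\Delta_\ell(h)=0$. Now suppose that the loss of $h$ is $a(\hat Y,Y)$ with $0\le a\le M$. Fix $y$ and put $d_j=\mathcal P_t(\hat Y=j\mid Y=y)-\mathcal P_s(\hat Y=j\mid Y=y)$. Since $\sum_jd_j=0$,

$$
|r_t(h,y)-r_s(h,y)|=\Big|\sum_{j\ne y}\big(a(j,y)-a(y,y)\big)d_j\Big|\le(k-1)M\,\Delta_{\rm CE}(h).
$$

Averaging with weights $q_y$ gives (3). $\square$

### A.4. The Two Classical Inequalities

*Proof of (K).* For $m=1$ there is equality. For $m\ge2$ we reproduce the argument of Latała and Oleszkiewicz (1994) in its Fourier form (see Filmus).

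Let $F(\sigma)=|\langle\sigma,u\rangle|$, and let $QF(\sigma)$ be the sum of $F$ over the $m$ neighbors of $\sigma$ in the cube. Those neighbors sum to $(m-2)\sigma$, so $QF\ge(m-2)F$ by the triangle inequality. The functions $\prod_{j\in I}\sigma_j$, for $I\subseteq\{1,\dots,m\}$, form an orthonormal eigenbasis of $Q$ with eigenvalues $m-2|I|$. Since $F$ is even, only even $|I|$ occur in its expansion. Hence

$$
(m-2)\,\mathbb EF^2\le\mathbb E[F\cdot QF]\le m(\mathbb EF)^2+(m-4)\big(\mathbb EF^2-(\mathbb EF)^2\big).
$$

This rearranges to $\|u\|_2^2=\mathbb EF^2\le2(\mathbb EF)^2$. $\square$

*Proof of (H).* The function $\psi(\lambda)=\log\mathbb Ee^{\lambda V}$ has $\psi(0)=0$ and $\psi'(0)=\mathbb EV$. Its second derivative is the variance of $V$ under a tilted law on the same interval, so $\psi''\le B^2/4$. Taylor's theorem finishes the proof. $\square$

## B. Counterexamples

All examples use the symmetric loss

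$$
\ell_0(a,b)=\min\{1,\|a-b\|_2/\sqrt2\},
$$

for which $M=1$ and $L=1/\sqrt2$. On one-hot vectors it is the 0–1 loss. Rescaling it multiplies both sides of (2) and (3) by the same factor, so the examples for Proposition 4.5 cover every $M>0$. Unless stated otherwise, $\hat w=w$.

### B.1. Proof of Proposition 4.1

*Proof.* Let $\mathcal X=\mathbb R^k$ and $\mathcal H=\{\mathrm{id}\}$. In the source, take any positive class probabilities $p$, with $X_s=e_{Y_s}$ and $T_s=\mathrm{id}$. In the target, let $Y_t$ and $J$ be independent and uniform on $\mathcal Y$. Put $X_t=(e_J,0)\in\mathbb R^{k+1}$, and let $T_t$ delete the last coordinate.

The classifier is perfect on the source and guesses uniformly on the target. For every $\hat w$,

$$
\hat R_s=0,\qquad R_t=\frac{k-1}k,\qquad\Delta_{\rm CE}=\frac1k,\qquad\mathfrak R_n=0.
$$

Thus (1) asserts that

$$
\frac{k-2}k\le\|\hat w-w\|_2+\sqrt{\frac{\log(1/\delta)}{2n}}.\tag{5}
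$$

For $\hat w=w$ this is false for all large $n$. For example, it fails when $k=3$, $\delta=0.05$ and $n\ge14$. Defining $\mathfrak R_n$ with an absolute value or a norm adds only $O(n^{-1/2})$, so the failure does not depend on that convention.

The estimator of Xu et al. minimizes $\|\hat\mu-\hat Cu\|_2^2+\lambda\|u-w_0\|_2^2$ over $u\ge0$ with $u^\top p=1$, for a fixed $\lambda\ge0$. Here $\hat C$ is the empirical source law of $(\hat Y,Y)$, $\hat\mu$ is the empirical target law of $\hat Y$, and their Algorithm 1 sets $w_0=\hat C^{-1}\hat\mu$.

In our example $\hat C\to\operatorname{diag}(p)$ and $\hat\mu\to q$ almost surely, so $w_0\to w$. The objective at the feasible point $w$ therefore tends to zero. Hence $\hat\mu-\hat C\hat w\to0$ and $\hat w\to w$, and (5) fails with probability tending to one. $\square$

### B.2. Proof of Proposition 4.5

*Proof.* **Item 1.** The example of B.1 has $\Delta_\ell=(k-1)\Delta_{\rm CE}>0$ for every $k\ge2$, so (3) is attained.

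Next take $k=2$ and change the latent target feature to $\frac23e_{Y_t}+\frac13e_{3-Y_t}$. Every prediction is now correct, so $\Delta_{\rm CE}=0$. Yet $R_t-\hat R_s=1/3$, while the other three terms of (2) tend to zero.

In the remaining examples $k=2$ and HFA holds, so $\Delta_\ell=0$.

**Item 2.** Let $p=q=(\frac12,\frac12)$, let the latent feature be $e_{3-Y}$, and let $\mathcal H=\{\mathrm{id}\}$. The loss is always 1. For $\hat w=(2,2)$, the left side of (2) equals $1=\|\hat w-w\|_\infty$, and the sampling terms tend to zero.

**Item 3.** Let $p_1=1/W$ and $q_1=1$, so that $w=(W,0)$. The latent feature is uniform on $\{1,\dots,n^2\}$ given label 1, and equals 0 given label 2. For each $D\subseteq\{1,\dots,n^2\}$, let $h_D$ equal $e_2$ on $D$ and $e_1$ elsewhere. Let $\mathcal H$ consist of these maps. Then

$$
\langle\sigma_i,h_D(T_sx_i)\rangle\le\sigma_{i1}+(\sigma_{i2}-\sigma_{i1})_+\,\mathbf 1\{y_i=1\}.
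$$

The right side does not depend on $D$ and has mean $1/(2W)$. Hence $2\sqrt2\,WL\,\mathfrak R_n\le1$.

For any sample, let $D$ be the set of unobserved points of $\{1,\dots,n^2\}$. Then $\hat R_s=0$ and $R_t\ge1-1/n$. If the complexity term is multiplied by any $\theta<1$, the bound therefore fails for every sample once $n$ is large.

**Item 4.** Take $n=1$ and the single hypothesis $h\equiv e_2$, whose loss is $\mathbf 1\{Y=1\}$. Only the last term of (2) is nonzero.

With the class probabilities of Item 3, the left side equals $W-1$ with probability $1/W$. Choose $\delta=1/(2W)$. For large $W$ we have $W-1>CW^\alpha\sqrt{\log(4W)/2}$, so the modified bound fails with probability greater than $\delta$.

With $p=q=(\frac12,\frac12)$, the left side always equals $1/2$. For $\delta=2/3$ this exceeds $\sqrt{\log(1/\delta)/2}$. $\square$
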